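# Limit Laws for Profile Least Squares in Varying Index Coefficient Models with Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Song (2013) studied the profile spline estimator of the index parameters in a varying index coefficient model when the number of knots $N$ is of smaller order than $n^{1/4}$. We determine its first-order behavior for $N$ up to $n^{1-\eta}$ with homoscedastic errors, and up to $n^{2/3-\eta}$ otherwise, for any $\eta>0$. We assume fixed dimensions, smooth links, identifiability, sub-Gaussian errors, and a bounded regular design with distinct indices whose densities are bounded away from zero. The main result concerns $N\gg n^{2/5}$. There the exact rate is $n^{-1/2}\{N/\log(N^5/n^2)\}^{1/4}$, and the limit is the maximizer of a functional of Poisson processes. If the errors are homoscedastic and the information matrix is block diagonal, as in single-index models, this limit is normal with the classical covariance matrix. Asymptotic normality, which fails at $N\sim cn^{2/5}$, then returns beyond that order. We also give necessary and sufficient conditions for root-$n$ consistency in this range, and we correct the covariance formula of Ma and Song.

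**Some Key Words:** B splines, extremes of Gaussian fields, profile estimation, quadratic forms, semiparametric regression

**Short title:** Index Estimation with Many Knots

## 1 Introduction

The effect of one covariate on a response often depends on several other covariates, and a linear model with product terms describes such dependence only in a rigid way. Ma and Song (2013) let each regression coefficient be an unknown function of its own linear index. Their varying index coefficient model is

$$Y=m(W)+\varepsilon=\sum_{l=1}^d m_l(Z^{\mathrm T}\beta_l)X_l+\varepsilon,\qquad E(\varepsilon|W)=0,\quad E(\varepsilon^2|W)=\sigma^2(W),\tag{1}$$

where $W=(Z,X)\in R^p\times R^d$, $p\ge2$, and each $\beta_l$ is a unit vector with positive first coordinate. The single-index model (Ichimura (1993)) is the case $d=1$, $X_1\equiv1$.

Ma and Song estimate the indices by least squares, after profiling out the functions $m_l$ with splines of order $q$. Their Theorem 1 states root-$n$ consistency and asymptotic normality for $n^{1/(2q+2)}\ll N\ll n^{1/4}$. Related results have similar limits. Wang and Yang (2009) require $N\ll n^{1/5}$ in the single-index model. Li and Lv (2018) treat quantile regression with growing $p$ and keep $N\ll n^{1/4}$.

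Other estimators have been analyzed by Kuchibhotla and Patra (2020), who use smoothing splines in the single-index model, and by Na et al. (2019), who use a known covariate density. Xu et al. (2026) quantify the variance cost of smoothing for a kernel likelihood estimator under Gaussian design, in a regime where it is asymptotically linear.

Closest in spirit are Cattaneo, Crump and Jansson (2014) and Cattaneo, Jansson and Newey (2018). They show that heavy undersmoothing adds an asymptotically normal quadratic form to certain explicit estimators. We use their idea for $N\ll n^{2/5}$. In model (1), however, the spline space moves with the parameter. For $N\gg n^{2/5}$ the estimator is determined by the highest peaks of a rapidly varying noise field, and an expansion of the score at the true parameter no longer describes it.

We obtain the limit law in this regime and in those below it. For $N\ll n^{1/4}$ we use conditions close to those of Ma and Song, with bounded $X$ and an explicit identifiability condition. For larger $N$ we add sub-Gaussian errors, equally spaced knots, distinct indices and regularity of the design. The results then extend to $N\le n^{1-\eta}$ under homoscedasticity and to $N\le n^{2/3-\eta}$ otherwise.

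Section 2 defines the estimator and states the limit theorems. Section 3 gives a Wald statistic for many knots, Section 4 draws conclusions for the choice of $N$, and Section 5 discusses limitations. Assumptions and proofs are in the Appendix.

## 2 Profile Least Squares Estimation

Let $(Y_i,W_i)$, $1\le i\le n$, be an i.i.d. sample from (1). Write $\beta_l=((1-|\theta_l|^2)^{1/2},\theta_l^{\mathrm T})^{\mathrm T}$ and $\theta=(\theta_1^{\mathrm T},\dots,\theta_d^{\mathrm T})^{\mathrm T}\in R^k$, where $k=d(p-1)$. The true value $\theta^0$ is an interior point of a compact convex set $\Theta$. Following Ma and Song, we map the range $[\underline a_l,\bar a_l]$ of each index to $[0,1]$:

$$U_l(\theta)=\frac{Z^{\mathrm T}\beta_l-\underline a_l(\theta_l)}{\bar a_l(\theta_l)-\underline a_l(\theta_l)},\qquad U_l=U_l(\theta^0),\qquad \dot U_l=\frac{\partial U_l(\theta^0)}{\partial\theta_l}.$$

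We absorb this map into $m_l$, so that $m=\sum_l m_l(U_l)X_l$.

Divide $[0,1]$ into $N=N_n\to\infty$ intervals of comparable lengths, and let $B_s$ be the B splines of order $q\ge3$. Put $\psi_\theta=\sqrt N\,(B_s(U_l(\theta))X_l)_{l,s}$. Let $P_\theta$ be the projection of $R^n$ onto the column space of $(\psi_\theta(W_1),\dots,\psi_\theta(W_n))^{\mathrm T}$. With $\mathbf Y=(Y_1,\dots,Y_n)^{\mathrm T}$, the estimator is

$$\widehat\theta\in\arg\min_{\theta\in\Theta}L_n(\theta),\qquad L_n(\theta)=|(I-P_\theta)\mathbf Y|^2 .$$

Let $\mathcal M_\theta=\{\sum_l g_l(U_l(\theta))X_l: g_l\in L_2[0,1]\}$, and let $\mathcal G_\theta\subset\mathcal M_\theta$ be the span of the coordinates of $\psi_\theta$. Let $\Pi$ be the $L_2$ projection onto $\mathcal M_{\theta^0}$. Define

$$F=(\dot m_l(U_l)X_l\dot U_l)_{l=1}^d,\quad \Phi=F-\Pi F,\quad A=E\Phi\Phi^{\mathrm T},\quad \Sigma=A^{-1}E(\sigma^2\Phi\Phi^{\mathrm T})A^{-1}.\tag{2}$$

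The noise enters the limits through

$$\phi_{l,u}(x)=\frac{E(\sigma^2X_l^2e^{\mathrm i x^{\mathrm T}\dot U_l}|U_l=u)}{E(X_l^2|U_l=u)},\qquad v_l=\Big\{\int_0^1\phi_{l,u}(0)^2du\Big\}^{1/2}.$$

Under homoscedasticity, $v_l=\sigma^2$. The admissible range of $N$ is as follows: for some $\eta>0$,

$$N\le n^{2/3-\eta},\qquad\text{or}\qquad \sigma^2\text{ is constant and }N\le n^{1-\eta}.\tag{3}$$

Let $\mathcal P_1,\dots,\mathcal P_d$ be independent Poisson processes on $R^{p-1}\times R$ with intensity $e^{-y}dx\,dy$. Choose one point $(x_l,y_l)$ from each $\mathcal P_l$ so as to maximize

$$\sum_{l=1}^d2v_ly_l-x^{\mathrm T}Ax,\qquad x=(x_1^{\mathrm T},\dots,x_d^{\mathrm T})^{\mathrm T}.\tag{4}$$

The optimal choice exists and is unique almost surely. Denote its location by $x^*$.

**Theorem 1.** *Assume Conditions (C1)–(C7) in the Appendix, (3), and $N^5/n^2\to\infty$. Put*

$$\kappa_n=\Big\{\frac{N}{(p-1)\log(N^5/n^2)}\Big\}^{1/2}.$$

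*(i) (limit law) $(n/\kappa_n)^{1/2}(\widehat\theta-\theta^0)\xrightarrow{d}x^*$.*

*(ii) (asymptotic normality) If $A=\mathrm{diag}(A_{11},\dots,A_{dd})$ with blocks of size $p-1$, then $x^*\sim\mathcal N_k(0,\mathrm{diag}(v_lA_{ll}^{-1}))$. If in addition $\sigma^2$ is constant, then*

$$(n/\kappa_n)^{1/2}(\widehat\theta-\theta^0)\xrightarrow{d}\mathcal N_k(0,\Sigma).$$

**Remark 1.** The matrix $A$ is block diagonal if $d=1$. It is also block diagonal if $E(X_lX_{l'}|Z)=0$ for $l\ne l'$, as for an intercept and a centered randomized treatment. With homoscedastic errors, the first-order effect of the knots is then to multiply the classical covariance by $\kappa_n$. This factor does not depend on the spline order, the links or the law of the covariates.

For smaller $N$ we need the correlation structure of the noise. Put $\omega_j=\omega+2\pi j$ and $w_j(\omega)=\omega_j^{-2q}/\sum_{j'\in\mathbb Z}\omega_{j'}^{-2q}$. Let $G_1,\dots,G_d$ be independent, centered, continuous, stationary Gaussian fields on $R^{p-1}$ with covariance functions

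$$\mathcal C_l(h)=\frac1\pi\int_0^1\!\!\int_{-\pi}^{\pi}\Big|\sum_{j\in\mathbb Z}w_j(\omega)\phi_{l,u}(\omega_jh)\Big|^2d\omega\,du .\tag{5}$$

Set $G(t)=\sum_lG_l(t_l)$.

**Theorem 2.** *Under Conditions (C1)–(C7), if $N^{5/2}/n\to c_*\in(0,\infty)$, then*

$$N(\widehat\theta-\theta^0)\xrightarrow{d}\arg\max_{x\in R^k}\{c_*G(x)-x^{\mathrm T}Ax\}.$$

*The limit is neither constant nor normal.*

Let $\mu_{l0},\mu_{l1},\mu_{l2}$ be the functions of $u$ obtained by replacing the exponential in $\phi_{l,u}$ with $1$, $\dot U_l$ and $\dot U_l\dot U_l^{\mathrm T}$. Let $\alpha_1$ and $\alpha_2$ be the averages over $\omega\in[-\pi,\pi]$ of $(\sum_jw_j\omega_j)^2$ and $\sum_jw_j\omega_j^2$. Define

$$\Gamma_l=\int_0^1(\alpha_2\mu_{l0}\mu_{l2}-\alpha_1\mu_{l1}\mu_{l1}^{\mathrm T})du,\qquad\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_d).$$

The spline bias is measured by $b_N=-\frac12\nabla_\theta\,\mathrm{dist}^2(m,\mathcal G_\theta)|_{\theta=\theta^0}$, with distances taken in $L_2$.

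**Theorem 3.** *Assume Conditions (C1)–(C5). Then*

$$|b_N|\le C\{N^{-\nu}\mathrm{dist}(\Pi F,\mathcal G_{\theta^0})+N^{1-2\nu}\}=o(N^{-\nu}),$$

*where $\nu\ge2$ is the smoothness of the links.*

*(i) If $N^4/n\to0$, then*

$$\widehat\theta-\theta^0=A^{-1}\Big(b_N+\frac1n\sum_{i=1}^n\varepsilon_i\Phi(W_i)\Big)+o_p(|b_N|+n^{-1/2}).$$

*(ii) If (C6) and (C7) also hold and $N^5/n^2\to0$, then*

$$\widehat\theta-\theta^0=A^{-1}\Big(b_N+\frac1n\sum_{i=1}^n\varepsilon_i\Phi(W_i)+\frac{N^{3/2}}n\xi_n\Big)+o_p\Big(|b_N|+n^{-1/2}+\frac{N^{3/2}}n\Big).$$

*Here $n^{-1/2}\sum_i\varepsilon_i\Phi(W_i)$ and $\xi_n$ converge jointly to independent centered normal vectors. The limit of $\xi_n$ has the positive definite covariance $\Gamma$.*

**Remark 2.** In part (i), $\sqrt n(\widehat\theta-\theta^0)\to\mathcal N_k(0,\Sigma)$ whenever $nN^{-2\nu}=O(1)$, without any smoothness of $\Pi F$. If $\nu=q$ and the coefficient functions of $\Pi F$ are Lipschitz, then $nN^{-2q-2}\to0$ suffices. This is the lower condition of Ma and Song.

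**Remark 3.** The vector $\Phi$ has the usual semiparametric form (Newey (1994)). Formula (12) of Ma and Song (2013) instead projects $Z$ first and multiplies by $\dot m_lX_l$ afterwards. The two formulas agree for the single-index model, but not in general.

For example, let $d=1$, let $Z$ be uniform on the unit sphere of $R^3$, and let $X=\pm(1+Z_2/2)^{1/2}$ with an independent fair sign. Let $Y=Z_1X+\varepsilon$ with independent standard normal noise. Every index is uniform on $[-1,1]$, and $\mathrm{dist}^2(m,\mathcal M_\theta)\ge|\theta|^2/6$. Their conditions and our (C1)–(C5) hold, and $b_N=0$. Since $\Pi Z=0$, their covariance is $3I_2$. However, $F=X(Z_2,Z_3)^{\mathrm T}$ and $\Pi F=X((1-Z_1^2)/4,0)^{\mathrm T}$, so $\Sigma=\mathrm{diag}(10/3,3)$. The restriction to $\Theta$ is immaterial here, because a consistent unrestricted minimizer lies in $\Theta$ with probability tending to one.

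## 3 Inference

In the normal case of Theorem 1, a Wald statistic can be computed from the criterion alone. Put $\rho_n=N^{1/4}n^{-1/2}\log n$, and let $\mathbf 1_j$ be the $j$-th coordinate vector of $R^k$. Define

$$\widehat a(v)=\frac{L_n(\widehat\theta+\rho_nv)-L_n(\widehat\theta)}{n\rho_n^2},\qquad\widehat A_{jj'}=\frac{\widehat a(\mathbf 1_j+\mathbf 1_{j'})-\widehat a(\mathbf 1_j)-\widehat a(\mathbf 1_{j'})}2,$$

and $\widehat\sigma^2=L_n(\widehat\theta)/n$.

**Corollary 1.** *Under the conditions of Theorem 1, if $\sigma^2$ is constant and $A$ is block diagonal, then*

$$\frac{n(\widehat\theta-\theta^0)^{\mathrm T}\widehat A(\widehat\theta-\theta^0)}{\widehat\sigma^2\kappa_n}\xrightarrow{d}\chi^2_k .$$

## 4 Smoothing Parameter Selection

The three theorems identify the choices of $N$ for which the classical conclusions hold.

**Corollary 2.** *Assume Conditions (C1)–(C7) and (3).*

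*(i) $\widehat\theta-\theta^0=O_p(n^{-1/2})$ if and only if $\sqrt n\,b_N=O(1)$ and $N^3=O(n)$.*

*(ii) $\sqrt n(\widehat\theta-\theta^0)\xrightarrow{d}\mathcal N_k(0,\Sigma)$ if and only if $\sqrt n\,b_N\to0$ and $N^3/n\to0$.*

The table summarizes the results for $N\sim cn^a$, under (C1)–(C7) and homoscedasticity. We write $\Sigma_1=A^{-1}\Gamma A^{-1}$.

| Exponent | Scale of $\widehat\theta-\theta^0$ | Limit law |
|---|---|---|
| $1/(2\nu)\le a<1/3$ | $n^{-1/2}$ | $\mathcal N_k(0,\Sigma)$ |
| $a=1/3$ | $n^{-1/2}$ | $\mathcal N_k(0,\Sigma+c^3\Sigma_1)$ |
| $1/3<a<2/5$ | $N^{3/2}/n$ | $\mathcal N_k(0,\Sigma_1)$ |
| $a=2/5$ | $1/N$ | not normal |
| $2/5<a<1$ | $(\kappa_n/n)^{1/2}$ | law of $x^*$, equal to $\mathcal N_k(0,\Sigma)$ for block diagonal $A$ |

For block diagonal $A$, the value $2/5$ is thus the only exponent in $[1/(2\nu),1)$ at which asymptotic normality fails.

## 5 Discussion

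The results concern the global minimizer over $\Theta$, which a local algorithm need not find when $N$ is large. The lower bound on the index densities is inherited from Ma and Song. It is restrictive, and we have not treated sparsely populated boundary intervals. Also untreated are heteroscedastic errors beyond the range (3), coincident indices beyond $N\ll n^{1/4}$, and $N=n^{1-o(1)}$. When $A$ is not block diagonal, we have no closed form for the law of $x^*$.

## Appendix

### A.1 Assumptions

The integers $p,d,q$ are fixed. The letters $c,C$ denote positive constants that do not depend on $n$ or $\theta$.

**(C1)** $Z$ is bounded and $|\theta_l|<1$ on $\Theta$. The functions $\underline a_l<\bar a_l$ are known and twice continuously differentiable near $\Theta$. For $\theta\in\Theta$, $U_l(\theta)$ takes values in $[0,1]$, where its density satisfies $c\le f_{l,\theta}\le C$.

**(C2)** Each $m_l$ is Hölder of order $\nu\in[2,q]$. For $\nu=2$ this means that $\dot m_l$ is Lipschitz.

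**(C3)** $\sigma^2\le C$.

**(C4)** $X$ is bounded and $E(XX^{\mathrm T}|Z)\succeq cI_d$.

**(C5)** $\mathrm{dist}(m,\mathcal M_\theta)\ge c|\theta-\theta^0|$ for $\theta\in\Theta$.

**(C6)** $\sigma^2\ge c$ and $E\{\exp(\varepsilon^2/C)|W\}\le2$.

**(C7)** (a) The knots are equally spaced, and the true vectors $\beta_1,\dots,\beta_d$ are distinct.

(b) For some $r\in(3/2,2]$, the orthogonal projections of $Z$ onto two-dimensional subspaces have densities with uniformly bounded $L_r$ norms.

(c) For $H=X_l^2$ and $H=\sigma^2X_l^2$, the function $f_{l,\theta}(u)E\{Hg(Z)|U_l(\theta)=u\}$ is Lipschitz in $\theta$ and Hölder of some order $\alpha>0$ in $u$. The constants are uniform over 1-Lipschitz $g$ with $|g|\le1$.

Conditions (C1)–(C4) correspond to those of Ma and Song. We add boundedness of $X$ and uniformity over $\Theta$, and we ask for less smoothness of the links. Condition (C5) expresses identifiability.

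Under (C1)–(C4) and (C7), Condition (C5) holds on a small ball about $\theta^0$ whenever no link is constant. Indeed, (C4) gives $v^{\mathrm T}Av\ge c\sum_lE\{\dot m_l(U_l)^2\mathrm{Var}(v_l^{\mathrm T}\dot U_l|U_l)\}$, which is positive for $v\neq0$ by (C7)(b). The claim then follows from (A.4) below, whose proof does not use (C5).

The design conditions can be met for every $p$. Take $Z=(\Xi_0,(1-\Xi_0^2)\Xi^{\mathrm T})^{\mathrm T}$, where $\Xi_0$ is uniform on $[-1,1]$ and $\Xi$ is independent and uniform on a small centered ball. Take $\bar a_l=-\underline a_l=\beta_{l1}$. Given $\Xi$, the index $U_l(\theta)$ is a smooth function of $\Xi_0$ onto $[0,1]$ with derivative in $[1/4,3/4]$. This gives (C1), and it gives (C7)(c) when $E(H|Z)$ is Lipschitz. The density of $Z$ is at most $C\delta^{1-p}$ at distance $\delta$ from the two tips of its support. Its planar marginals are therefore at most $C/\delta$ at distance $\delta$ from the projected tips, and (C7)(b) holds for every $r<2$.

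### A.2 Proofs of Theorems 1 and 2

Conditions (C1)–(C5) and (3) are in force. Write $\Delta=\theta-\theta^0$ and $\gamma_n=(N\log n/n)^{1/2}$. The symbols $\mathbb P_n$ and $E_W$ denote the sample mean and the expectation given all covariates. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the operator, Frobenius and $L_2$ norms. In matrix expressions, a function of $W$ stands for its $n$ sample values, one per row. We use the standard sub-Gaussian inequalities of Hoeffding, Bernstein, Hanson–Wright and Dudley (Vershynin (2018)).

Put $V_\theta=E\psi_\theta\psi_\theta^{\mathrm T}$ and $\Omega_{\theta\theta'}=E\sigma^2\psi_\theta\psi_{\theta'}^{\mathrm T}$, and mark their sample versions with hats. We have

$$L_n=|\varepsilon|^2+S+2Q-R-T-\widetilde T,\tag{A.1}$$

where

$$S(\theta)=|(I-P_\theta)m|^2,\qquad Q(\theta)=\varepsilon^{\mathrm T}(I-P_\theta)m,\qquad R(\theta)=\sum_{i\ne i'}P_{\theta,ii'}\varepsilon_i\varepsilon_{i'},$$

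$$T(\theta)=\sum_iP_{\theta,ii}\sigma_i^2,\qquad\widetilde T(\theta)=\sum_iP_{\theta,ii}(\varepsilon_i^2-\sigma_i^2).$$

Set $G_n(t)=N^{-1/2}R(\theta^0+t/N)$.

There are splines whose derivatives of order $j\le2$ are uniformly within $CN^{j-\nu}$ of those of $m_l$ (de Boor (2001), Chapter XII). Let $\lambda_0$ collect their coefficients. Taylor's formula gives

$$e_\theta:=m-\lambda_0^{\mathrm T}\psi_\theta=e_0-\Delta^{\mathrm T}F_N-z_\theta,\tag{A.2}$$

where, pointwise, $|e_0|\le CN^{-\nu}$, $|F_N-F|\le CN^{1-\nu}$, $|z_\theta|\le C|\Delta|^2$ and $|\nabla z_\theta|\le C|\Delta|$. In $S$ and $Q$ we may replace $m$ by $e_\theta$. In particular, $S(\theta)\le Cn(|\Delta|+N^{-\nu})^2$.

**Lemma A.1.** *On events that depend only on the covariates and have probability tending to one, the following hold uniformly in $\theta,\theta'\in\Theta$.*

*(i) The eigenvalues of $V_\theta$ and $\widehat V_\theta$ lie in $[c,C]$. Let $y$ stack $\psi_\theta$, $\sigma\psi_\theta$, $N^{-1}$ times their first partial derivatives, $\sigma\psi_{\theta'}$ and $e_\theta/(|\Delta|+N^{-\nu})$. Then $\|(\mathbb P_n-E)yy^{\mathrm T}\|\le C\gamma_n$.*

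*(ii) $P_\theta$ has Lipschitz first derivatives. For every partial derivative of order $j\le2$, the matrix $N^{-j}\partial^jP_\theta$ has operator norm at most $C$, Frobenius norm at most $C\sqrt N$, row norms at most $C\sqrt{N/n}$, and entries at most $CN/n$. For $j=2$ this holds almost everywhere.*

*Proof.* By (C1) and (C4), $\|\sum_lg_l(U_l(\theta))X_l\|_2^2$ is comparable to $\sum_l\int g_l^2$. Hence $\mathcal M_\theta$ is closed, and stability of the B spline basis bounds the spectrum of $V_\theta$.

Coordinate $(l,s)$ of $N^{-j}\partial^j\psi_\theta$ is at most $C\sqrt N$, and it vanishes unless $U_l(\theta)\in\mathrm{supp}\,B_s$. Thus $|y|^2\le CN$ and $\|Eyy^{\mathrm T}\|\le C$. The Lipschitz constant of $y$ is polynomial in $n$. The matrix Bernstein inequality (Tropp (2012)), applied on a grid of polynomial size, proves (i).

Apply the scalar Bernstein inequality to enlarged knot intervals, with $\theta$ on a grid of mesh $1/N$. It shows that each knot interval contains at most $Cn/N$ of the $U_{il}(\theta)$, for all $\theta$. Let $D_\theta$ have rows $n^{-1/2}\psi_\theta(W_i)^{\mathrm T}$. Then $D^{(j)}=N^{-j}\partial^jD_\theta$ has bounded norm, $O(N)$ columns, and row norms at most $C\sqrt{N/n}$. Differentiating $P_\theta=D_\theta\widehat V_\theta^{-1}D_\theta^{\mathrm T}$ expresses $N^{-j}\partial^jP_\theta$ as a sum of boundedly many matrices $D^{(a)}MD^{(b)\mathrm T}$ with $\|M\|\le C$. This proves (ii). ∎

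All conditional bounds below are on these events.

**Lemma A.2.** *The matrix $A$ is positive definite. With probability tending to one, $|\nabla S(\theta^0)|\le CnN^{-\nu}$ and*

$$S(\theta)-S(\theta^0)\ge cn|\Delta|^2-|\nabla S(\theta^0)||\Delta|\quad\text{on }\Theta.$$

*Moreover,*

$$S(\theta)-S(\theta^0)=\Delta^{\mathrm T}\nabla S(\theta^0)+n\Delta^{\mathrm T}A\Delta\{1+o_p(1)\}\tag{A.3}$$

*uniformly for $|\Delta|\le N^{-3/2}$. Under (C7), (A.3) holds uniformly on any deterministic sequence of balls shrinking to $\theta^0$.*

*Proof.* Let $v$ be a unit vector and let $g=\sum_lg_l(U_l)X_l$ with smooth $g_l$. Then

$$\sum_l(m_l-tg_l)(U_l(\theta^0+tv))X_l=m+t(v^{\mathrm T}F-g)+O(t^2).$$

Condition (C5) gives $\|v^{\mathrm T}F-g\|_2\ge c$. Such $g$ are dense in $\mathcal M_{\theta^0}$, so $A$ is positive definite.

Approximating the coefficient functions of $\Pi F$ by continuous functions shows that $\mathrm{dist}(\Pi F,\mathcal G_\theta)\to0$ as $N\to\infty$ and $\theta\to\theta^0$. Also $E\psi_{\theta^0}\Phi^{\mathrm T}=0$, so $\mathbb P_n\psi_{\theta^0}\Phi^{\mathrm T}=O_p(\sqrt{N/n})$. Consequently,

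$$\|(I-P_{\theta^0})F_N-\Phi\|_F=o_p(\sqrt n).$$

First let $|\Delta|\le N^{-3/2}$. With $h=F_N\Delta+z_\theta$,

$$S(\theta)=e_0^{\mathrm T}(I-P_\theta)e_0-2e_0^{\mathrm T}(I-P_\theta)h+|(I-P_\theta)h|^2 .$$

By Lemma A.1(ii), the first two terms have gradient $O(nN^{-\nu})$ at $\theta^0$. They differ from their linearizations by $O(nN^{1-\nu}|\Delta|^2)$. The third term is $n\Delta^{\mathrm T}A\Delta\{1+o_p(1)\}$, because $\|P_\theta-P_{\theta^0}\|\le CN^{-1/2}$. This proves the local assertions.

Next let $|\Delta|\ge N^{-3/2}$. Then $S(\theta^0)$ and $\Delta^{\mathrm T}\nabla S(\theta^0)$ are $o(n|\Delta|^2)$. The sample and population regressions of $e_\theta/(|\Delta|+N^{-\nu})$ on $\psi_\theta$ have bounded coefficient vectors. Lemma A.1(i) therefore gives

$$S(\theta)/n=\mathrm{dist}^2(m,\mathcal G_\theta)+O(\gamma_n|\Delta|^2),$$

and (C5) yields the lower bound.

Finally assume (C7). The maps $H\mapsto f_{l,\theta}E(H|U_l(\theta)=\cdot)$, from $L_2$ to $L_2[0,1]$, are uniformly bounded. By (C7)(c) they are continuous in $\theta$ on the functions $E(X_l^2|Z)g(Z)$ with Lipschitz $g$. These are dense among square integrable functions of $Z$, so continuity holds for every $H$. Since $E(X_l\Phi|U_l)=0$, the projection of $\Phi$ onto $\mathcal M_\theta$ tends to zero as $\theta\to\theta^0$. Hence, uniformly over unit vectors $v$,

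$$\mathrm{dist}^2(v^{\mathrm T}F,\mathcal M_\theta)\to v^{\mathrm T}Av,\qquad\mathrm{dist}^2(v^{\mathrm T}F,\mathcal G_\theta)\to v^{\mathrm T}Av.\tag{A.4}$$

Together with (A.2), this proves (A.3) on shrinking balls. ∎

The next lemma uses a quantitative form of the locally Toeplitz approximation (Tilli (1998)).

**Lemma A.3.** *Assume also (C6) and (C7).*

*(i) With probability tending to one, for all $\theta\in\Theta$, $|T(\theta)-T(\theta^0)|$ is at most*

$$C\min\{(N^{3-r}+N^2\gamma_n)|\Delta|,\ \ N|\Delta|+N^{2-r}+\sqrt N\gamma_n+N\gamma_n^2\},$$

*and it is zero if $\sigma^2$ is constant.*

*(ii) For some $\eta_1>0$, uniformly over $|t|,|t'|\le N^{4/5}$,*

$$\Big|E_WG_n(t)G_n(t')-\sum_l\mathcal C_l(t_l-t_l')\Big|\le C(N^{-\eta_1}+\gamma_n).$$

*(iii) $0\le\mathcal C_l(h)\le C|h|^{1-r}$. As $h\to0$, $\mathcal C_l(h)=2v_l^2-2h^{\mathrm T}\Gamma_lh+o(|h|^2)$, and $\Gamma_l$ is positive definite.*

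*Proof.* We first bound the blocks of the moment matrices. Consider two indices whose directions form an angle $\chi$. Let $\pi_{ss'}$ be the probability that they lie in the supports of $B_s$ and $B_{s'}$. These events correspond to parallelograms with bounded overlap and area at most $C/(N^2\sin\chi)$. Hölder's inequality and (C7)(b) give $\sum\pi_{ss'}^r\le C(N^2\sin\chi)^{1-r}$, while (C1) gives $\pi_{ss'}\le C/N$. The corresponding block of $V_\theta$ or $\Omega_{\theta\theta'}$ therefore has squared Frobenius norm at most

$$CN^2\sum_{s,s'}\pi_{ss'}^2\le CN(N\sin\chi)^{1-r}.\tag{A.5}$$

The same bound holds for $N^{-1}$ times its first derivatives. Near $\theta^0$, the bound is $CN^{2-r}$ for all off-diagonal blocks.

(i) With $\Omega=\Omega_{\theta\theta}$ we have $T=\mathrm{tr}(\widehat V^{-1}\widehat\Omega)$, which is constant under homoscedasticity. Put $\tau=\mathrm{tr}(V^{-1}\Omega)$. Let the subscripts $D$ and $O$ mark the block diagonal and off-diagonal parts. Applying the resolvent identity twice gives

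$$\tau=\mathrm{tr}(V_D^{-1}\Omega_D)-\mathrm{tr}(V_D^{-1}V_OV_D^{-1}\Omega_O)+\mathrm{tr}(V_D^{-1}V_OV^{-1}V_OV_D^{-1}\Omega).$$

By (C7)(c), the first term is $CN$-Lipschitz. The other terms contain two off-diagonal factors. Near $\theta^0$ they are $O(N^{2-r})$, with gradients $O(N^{3-r})$. Since also $0\le\tau\le CN$, we obtain on all of $\Theta$

$$|\tau(\theta)-\tau(\theta^0)|\le CN|\Delta|+CN^{2-r}\min(1,N|\Delta|).$$

Lemma A.1(i) gives $|\nabla T-\nabla\tau|\le CN^2\gamma_n$, which proves the first bound. For the second, write

$$T-\tau=\mathrm{tr}\{V^{-1}(\widehat\Omega-\Omega)\}-\mathrm{tr}\{V^{-1}\Omega V^{-1}(\widehat V-V)\}+O(N\gamma_n^2).$$

The two traces are centered sample means of variables bounded by $CN$. By Hoeffding's inequality on a polynomial grid, they are at most $C\sqrt N\gamma_n$ uniformly, with probability tending to one.

(ii) Let $\theta=\theta^0+t/N$ and $\theta'=\theta^0+t'/N$. The covariance equals

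$$\frac2N\sum_{i\ne i'}\sigma_i^2\sigma_{i'}^2P_{\theta,ii'}P_{\theta',ii'}=\frac2N\mathrm{tr}(V_\theta^{-1}\Omega_{\theta\theta'}V_{\theta'}^{-1}\Omega_{\theta\theta'}^{\mathrm T})+O(\gamma_n).$$

Deleting the off-diagonal blocks changes this by $O(N^{(1-r)/2})$. What remains is a sum of deterministic terms $c_l$, one for each block. Put $h=t_l-t_l'$. By (A.5), $0\le c_l\le C|h|^{1-r}$.

Suppose first that $|h|\le N^{\eta_2}$, with $\eta_2>0$ small. Replace both inverses by Neumann series with $C\log N$ terms, at a cost of $O(N^{-1})$. All matrices are now banded. A diagonal entry $(s_0,s_0)$ of the product involves only indices within $M=CN^{\eta_2}$ of $s_0$. The $O(M)$ values of $s_0$ near the boundary contribute $O(M/N)$ to $c_l$.

In the interior we may write $B_s(u)=B(Nu-s)$, where $B$ is the cardinal B spline. Put $\Upsilon(y)=\int B(v)B(v+y)dv$. We have

$$NU_l(\theta')=NU_l(\theta)-h^{\mathrm T}\dot U_l+O(|h|N^{-1/5}),$$

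and $\dot U_l$ is affine in $Z$. Fix $u\in[s_0/N,(s_0+1)/N]$, condition on $U_l(\theta)$, and apply (C7)(c). Within the window, entry $(s,s')$ of the block of $\Omega_{\theta\theta'}$ is

$$f_{l,\theta^0}(u)E\{\sigma^2X_l^2\Upsilon(s-s'-h^{\mathrm T}\dot U_l)|U_l=u\}+O[M\{(M/N)^\alpha+N^{-1/5}\}].$$

The same formula, with $h=0$ and without $\sigma^2$, applies to $V_\theta$ and $V_{\theta'}$. The error in operator norm on the window is at most $CM$ times the entrywise error. It is $O(N^{-\eta_2})$ when $\eta_2$ is small.

The leading terms define doubly infinite Toeplitz matrices. The Fourier transform of $\Upsilon$ is $\widehat\Upsilon(\omega)=\{2\sin(\omega/2)/\omega\}^{2q}$. By Poisson summation, their symbols are $f_{l,\theta^0}(u)E(X_l^2|U_l=u)$ times

$$\sum_j\widehat\Upsilon(\omega_j)\phi_{l,u}(\omega_jh)\qquad\text{and}\qquad\sum_j\widehat\Upsilon(\omega_j),$$

respectively. The second symbol lies between positive constants. A diagonal entry of a product of such matrices is the average of the product of their symbols. Averaging over $u$ and summing over $s_0$ gives $c_l=\mathcal C_l(h)+O(N^{-\eta_2})$.

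Letting $N\to\infty$ with $h$ fixed shows that $\mathcal C_l(h)\le C|h|^{1-r}$. For $|h|>N^{\eta_2}$, both $c_l$ and $\mathcal C_l(h)$ are therefore $O(N^{-\eta_2(r-1)})$. This proves (ii).

(iii) The decay was just proved. The expansion follows by differentiating (5) twice, since $\sum_jw_j\omega_j^2$ is bounded. Jensen's inequality gives $\alpha_2>\alpha_1$, and the Cauchy–Schwarz inequality gives $\mu_{l1}\mu_{l1}^{\mathrm T}\preceq\mu_{l0}\mu_{l2}$. Thus $v^{\mathrm T}\Gamma_lv=0$ forces $X_lv^{\mathrm T}\dot U_l=0$ almost surely. Since $A$ is positive definite, $v=0$. ∎

The next lemma combines Lindeberg's method with Gaussian interpolation, as in Chernozhukov, Chetverikov and Kato (2015) and Koike (2019).

**Lemma A.4.** *Let $\varepsilon_i$ be independent, centered and uniformly sub-Gaussian. For $j\le J$, let $\xi_j=a_j^{\mathrm T}\varepsilon+\varepsilon^{\mathrm T}M_j\varepsilon$, where $M_j$ is symmetric with zero diagonal. Suppose that*

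$$|a_j|+\|M_j\|_F\le C,\qquad\|M_j\|\le\varpi,\qquad a_{ji}^2+\sum_{i'}M_{j,ii'}^2\le\iota_i^2 .$$

*Let $\xi'$ be centered Gaussian, with covariances within $\varpi'$ of those of $\xi$. Let $f$ be smooth and bounded with bounded derivatives, and let $f_2,f_3$ bound the sums of its absolute partial derivatives of orders two and three. Then*

$$|Ef(\xi)-Ef(\xi')|\le Cf_3\log^{3/2}(2J)\sum_i\iota_i^3+Cf_2\{\varpi\log(2J)+\varpi'\}.$$

*For two centered Gaussian vectors the bound is $f_2\varpi'$.*

*Proof.* Replace the $\varepsilon_i$ one at a time by normal variables with the same variances. Each $\xi_j$ is affine in $\varepsilon_i$, with slope $a_{ji}+2\sum_{i'}M_{j,ii'}\varepsilon_{i'}$. The largest absolute slope has third moment at most $C\iota_i^3\log^{3/2}(2J)$. Taylor's formula gives the first term of the bound.

After absorbing the variances into $a_j$ and $M_j$, we may take $\varepsilon$ standard normal. Integration by parts gives

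$$E\xi_j\varphi(\xi)=\sum_{j'}EK_{jj'}\partial_{j'}\varphi(\xi),\qquad K_{jj'}=(a_j+M_j\varepsilon)^{\mathrm T}(a_{j'}+2M_{j'}\varepsilon).$$

Here $EK_{jj'}=\mathrm{Cov}(\xi_j,\xi_{j'})$. The linear and quadratic parts of $K_{jj'}$ have coefficients of Euclidean and Frobenius norm at most $C\varpi$. Hence $E\max_{j,j'}|K_{jj'}-EK_{jj'}|\le C\varpi\log(2J)$. For independent $\xi$ and $\xi'$,

$$\frac{d}{ds}Ef(\sqrt s\,\xi+\sqrt{1-s}\,\xi')=\frac12\sum_{j,j'}E\{(K_{jj'}-E\xi'_j\xi'_{j'})\partial_{jj'}f\}.$$

Integration over $s$ completes the proof. For Gaussian $\xi$, the same identity holds with $K$ equal to its covariance. ∎

We apply this lemma to maxima through $b^{-1}\log\sum_je^{b\xi_j}$. This function is within $b^{-1}\log J$ of $\max_j\xi_j$. The sums of its absolute partial derivatives of orders one, two and three are at most $1$, $2b$ and $6b^2$.

We also need a classical result on Gaussian extremes (Piterbarg (1996), Theorems 7.1 and 14.1). Let $g$ be a continuous, centered, stationary Gaussian field on $R^{p_1}$ with unit variance. Suppose that its correlation is $1-h^{\mathrm T}Mh+o(|h|^2)$ at zero, with $M$ positive definite, and $o(1/\log|h|)$ at infinity. Then, for some $c_0>0$,

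$$P\Big(\sup_{[0,1]^{p_1}}g>u\Big)\sim c_0u^{p_1-1}e^{-u^2/2}\qquad(u\to\infty).\tag{A.6}$$

If $u_\Lambda$ is the large root of $c_0\Lambda^{p_1}u^{p_1-1}e^{-u^2/2}=1$, then

$$P\Big\{u_\Lambda\Big(\sup_{[0,\Lambda]^{p_1}}g-u_\Lambda\Big)\le y\Big\}\to\exp(-e^{-y})\qquad(\Lambda\to\infty).\tag{A.7}$$

By Lemma A.3(iii), this applies to $g=G_l/(\sqrt2v_l)$ with $p_1=p-1$. For this $g$, put $\zeta_l(x)=u_\Lambda\{g(\Lambda x)-u_\Lambda\}$.

**Lemma A.5.** *Let $\Lambda\to\infty$. For finitely many cubes $I$ with disjoint interiors, the variables $\sup_I\zeta_l$ converge jointly in law to $\max\{y:(x,y)\in\mathcal P_l,\ x\in I\}$. For large $\Lambda$, every unit cube $I$ and all $y\ge0$, $P(\sup_I\zeta_l>y)\le Ce^{-y/2}$.*

*Proof.* For fixed $a>0$ we have $u_\Lambda(u_{a\Lambda}-u_\Lambda)\to p_1\log a$. Stationarity and (A.7) give the marginal limit $\exp(-|I|e^{-y})$, which is the law of the Poisson maximum.

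Suppose that the cubes are at positive distances from one another. Discretize the sets $\Lambda I$ with mesh $1/\Lambda$. By Dudley's bound, the suprema change by $o_p(1)$. Covariances between different cubes are $O(\Lambda^{1-r})$. The Gaussian case of Lemma A.4, with $b=\log^2\Lambda$, shows that the suprema are asymptotically independent.

If cubes touch, shrink them slightly. This can only decrease each supremum, and it changes each marginal limit by an arbitrarily small shift. The decrease is therefore small in probability, and joint convergence follows.

Finally, (A.6) and a union bound over $C\Lambda^{p_1}$ unit cubes give $P(\sup_I\zeta_l>y)\le C(1+y)^{p_1-1}e^{-y}$. ∎

*Proof of Theorems 1 and 2.* Let $\delta_n=(\kappa_n/n)^{1/2}$ in Theorem 1 and $\delta_n=1/N$ in Theorem 2. Put

$$\widehat x=\frac{\widehat\theta-\theta^0}{\delta_n},\qquad\Lambda=N\delta_n,\qquad c_n=\frac{\sqrt N}{n\delta_n^2}=O(\sqrt{\log n}).$$

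*Step 1: reduction of the criterion.* Apply the sub-Gaussian inequalities conditionally on the covariates, on a grid of polynomial size. With probability tending to one, uniformly on $\Theta$,

$$|Q|\le C\sqrt{\log n}\,(\sqrt S+1),\qquad|\widetilde T|\le C\sqrt N\gamma_n,\qquad|R|\le C\sqrt N\log n .$$

In particular, $|Q|\le S/\log n+C\log^2n$. For $T$ we use the second bound of Lemma A.3(i), together with $N|\Delta|\le n|\Delta|^2/\log n+N\gamma_n^2$. In the heteroscedastic case, (3) makes $N\gamma_n^2$ smaller than $\sqrt N$ by a power of $n$. Therefore, uniformly on $\Theta$,

$$L_n(\theta)=|\varepsilon|^2-T(\theta^0)+S(\theta)-R(\theta)+o_p\big(n|\Delta|^2+\sqrt N/\log n\big).\tag{A.8}$$

Since $N\ge cn^{2/5}$, both $S(\theta^0)$ and $\Delta^{\mathrm T}\nabla S(\theta^0)$ are $o(n|\Delta|^2+1)$. Lemma A.2 and the bound on $R$ now give $|\widehat\theta-\theta^0|\le\rho_n$ with probability tending to one, where $\rho_n$ is defined in Section 3. Note that $\rho_n/\delta_n\to\infty$, and that $\rho_n\le N^{-1/5}$ for large $n$. By (A.3), $\widehat x$ maximizes, over $|x|\le\rho_n/\delta_n$, a function of the form

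$$c_nG_n(\Lambda x)-x^{\mathrm T}Ax+o_p(1+|x|^2),\tag{A.9}$$

with a uniform remainder.

*Step 2: passage to a Gaussian field.* Consider finitely many suprema of $c_nG_n(\Lambda x)-a\,x^{\mathrm T}Ax$, with $a\in\{1/2,1\}$. Each is taken over a deterministic subset of $\{|x|\le\rho_n/\delta_n\}$ and shifted by an arbitrary deterministic constant. We claim that replacing $G_n$ by $G$ changes their joint law by $o(1)$ in the bounded Lipschitz metric.

Discretize $t=\Lambda x$ with mesh $n^{-2}$. This changes the suprema by $o_p(1)$. For $G_n$ this follows from $|\nabla G_n|\le C|\varepsilon|^2$, and for $G$ from Dudley's bound. Now apply Lemma A.4 conditionally on the covariates, with $b=\log^2n$. Here $J$ is polynomial in $n$, and Lemmas A.1 and A.3 give

$$\varpi\le CN^{-1/2},\qquad\iota_i\le Cn^{-1/2},\qquad\varpi'\le C(N^{-\eta_1}+\gamma_n).$$

For a smooth bounded test function, $f_2$ and $f_3$ are bounded by powers of $\log n$. The error tends to zero, which proves the claim.

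*Step 3: Theorem 1.* Here $\Lambda\to\infty$, $4\log\Lambda\sim\log(N^5/n^2)$ and $u_\Lambda^2\sim2(p-1)\log\Lambda$. Up to a deterministic additive constant,

$$c_nG(\Lambda x)=\sum_l\{2v_l+o(1)\}\zeta_l(x_l),$$

where the $o(1)$ terms do not depend on $x$. Sum the tail bound of Lemma A.5 over unit cubes. For every $c>0$, this shows that $\sup_{x_l}\{\zeta_l(x_l)-c|x_l|^2\}=O_p(1)$. It also shows that the supremum over $|x_l|\ge M$ tends to $-\infty$ in probability as $M\to\infty$, uniformly in large $\Lambda$.

Apply Step 2 to the supremum over $|x|\ge M$ with $a=1/2$, and to the supremum over $[0,1]^k$ with $a=1$. In view of (A.9), $\widehat x$ is tight.

In the Poisson problem, each $\mathcal P_l$ has only finitely many points with $y-c|x|^2$ above any given level. Hence the maximum in (4) is attained. It is attained once, because the heights have continuous distributions.

For a finite union $\mathcal K$ of closed dyadic cubes in $R^k$, let $\mathcal V(\mathcal K)$ be the maximum of (4) subject to $x\in\mathcal K$. Subdivide into small product cubes, on which $x^{\mathrm T}Ax$ is almost constant. Lemma A.5, the independence of the $G_l$ and Step 2 show that the centered suprema of (A.9) over finitely many such sets converge jointly to the variables $\mathcal V(\mathcal K)$. Consequently, for every integer $M$,

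$$\limsup_nP(\widehat x\in\mathcal K)\le P\{\mathcal V(\mathcal K)\ge\mathcal V([-M,M]^k)\}.$$

The right side decreases to $P(x^*\in\mathcal K)$ as $M\to\infty$. Every compact set is a decreasing intersection of such unions. Tightness and the portmanteau theorem prove (i).

If $A$ is block diagonal, (4) separates into $d$ independent problems. Under the map $y'=y-x_l^{\mathrm T}A_{ll}x_l/(2v_l)$, the intensity of $\mathcal P_l$ becomes

$$e^{-y'}dy'\,\exp\{-x_l^{\mathrm T}A_{ll}x_l/(2v_l)\}dx_l.$$

This is a product measure, so the location of the highest point is $\mathcal N_{p-1}(0,v_lA_{ll}^{-1})$. The last step is the well-known Gumbel-max identity; see Maddison, Tarlow and Minka (2014). This proves (ii).

*Step 4: Theorem 2.* Now $\Lambda=1$ and $c_n\to c_*$. By stationarity and Gaussian concentration, the supremum of $|G|$ over any unit cube exceeds $y$ with probability at most $Ce^{-cy^2}$. Summing over cubes gives

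$$P\Big[\sup_{|x|\ge M}\{c_nG(x)-x^{\mathrm T}Ax/2\}\ge c_nG(0)-1\Big]\le Ce^{-cM^4},\tag{A.10}$$

and the same holds with $c_*$ in place of $c_n$. Thus $\widehat x$ is tight, and the limit criterion attains its maximum.

We have $\mathcal C_l(h)<\mathcal C_l(0)$ for $h\ne0$, since equality would make $\mathcal C_l$ periodic and contradict its decay. A continuous Gaussian process on $R^k$ with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard (1990), Lemma 2.6). The portmanteau argument of Step 3 now gives the convergence.

By (A.10), the limit has tails of order at most $e^{-cM^4}$, so it could be normal only if it were a constant $x_0$. In that case the nondegenerate normal variable $G(x)-G(x_0)$ would be bounded above for $x\ne x_0$. This is impossible. ∎

### A.3 Proofs of Theorem 3 and the Corollaries

Put $a_n=\sqrt n+N^{3/2}$ and $\ell_n=F_N^{\mathrm T}(I-P_{\theta^0})\varepsilon$. Let $\Theta_\rho=\{\theta\in\Theta:|\Delta|\le\rho\}$, for $\rho$ at most the diameter of $\Theta$.

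**Lemma A.6.** *In both cases of Theorem 3,*

$$L_n(\theta)-L_n(\theta^0)=S(\theta)-S(\theta^0)-2\Delta^{\mathrm T}\ell_n-\{R(\theta)-R(\theta^0)\}+\mathrm{Rem}(\theta).$$

*On covariate events of probability tending to one, uniformly in $\rho$,*

$$E_W\sup_{\Theta_\rho}|\mathrm{Rem}|=o(a_n\rho+n\rho^2/\log n).$$

*In case (i), $R-R(\theta^0)$ may be included in the remainder. In case (ii),*

$$E_W\sup_{\Theta_\rho}|\partial^jR(\theta)-\partial^jR(\theta^0)|\le C\rho N^{j+3/2},\qquad j=0,1.\tag{A.11}$$

*Proof.* The set $\Theta_\rho$ is convex and has volume at least $c\rho^k$. For a random Lipschitz function $g$, Morrey's inequality (Gilbarg and Trudinger (2001), Lemma 7.16, with Hölder's inequality) gives

$$E_W\sup_{\Theta_\rho}|g(\theta)-g(\theta^0)|\le C\rho\operatorname*{ess\,sup}_{\theta\in\Theta_\rho}\big(E_W|\nabla g(\theta)|^{2k}\big)^{1/(2k)}.\tag{A.12}$$

Under (C6), the $L_{2k}$ norm of a linear or centered quadratic form in $\varepsilon$ is at most $C$ times the Euclidean or Frobenius norm of its coefficients. Lemma A.1(ii) then gives (A.11). It also bounds the increments of $\widetilde T$ by $C\rho N^2/\sqrt n=o(a_n\rho)$. The increments of $T$ are $o(a_n\rho)$ by the first bound in Lemma A.3(i).

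In case (i), first decouple the quadratic form and insert independent signs (de la Peña and Giné (1999), Chapter 3). Then apply (A.12) to the signs, conditionally on the errors. The entrywise bound on $\partial P_\theta$ gives

$$E_W\sup_{\Theta_\rho}|R-R(\theta^0)|\le C\rho N^2=o(\sqrt n\rho).$$

The same order holds for $T+\widetilde T$, whose gradient is at most $CN^2|\varepsilon|^2/n$.

It remains to treat $Q$. For a Lipschitz vector $g_\theta\in R^n$ determined by the covariates, the same arguments give

$$E_W\sup_{\Theta_\rho}|\varepsilon^{\mathrm T}(P_\theta g_\theta-P_{\theta^0}g_{\theta^0})|\le C\chi_n\rho\operatorname*{ess\,sup}_{\Theta_\rho}(N|g_\theta|+\|\nabla g_\theta\|_F).$$

Here $\chi_n=1$ in case (ii). In case (i), $\chi_n=\sqrt N$, by symmetrization and the row bounds of Lemma A.1. From (A.2),

$$Q(\theta)-Q(\theta^0)+\Delta^{\mathrm T}\ell_n=-\varepsilon^{\mathrm T}(P_\theta-P_{\theta^0})(e_0-F_N\Delta)-\varepsilon^{\mathrm T}z_\theta+\varepsilon^{\mathrm T}P_\theta z_\theta .$$

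The expected supremum of its absolute value is at most $C\chi_n\sqrt n(N^{1-\nu}\rho+N\rho^2)$. This is of the required order in both cases. ∎

*Proof of Theorem 3.* Write $\psi=\psi_{\theta^0}$. Let $\lambda_N$ and $\widehat\lambda$ be the population and sample coefficients for regressing $m$ on $\psi$. Put $e^*=m-\lambda_N^{\mathrm T}\psi$ and $F^*=\nabla(\lambda_N^{\mathrm T}\psi_\theta)|_{\theta^0}$. Since $|\lambda_N-\lambda_0|\le CN^{-\nu}$,

$$\|e^*\|_2\le CN^{-\nu},\qquad\sup|e^*|\le CN^{1/2-\nu},\qquad\|F^*-F\|_2\le CN^{1-\nu}.$$

The envelope formula gives $b_N=Ee^*F^*$. The function $e^*$ belongs to $\mathcal M_{\theta^0}$ and is orthogonal to $\mathcal G_{\theta^0}$. Hence $|Ee^*F|\le CN^{-\nu}\mathrm{dist}(\Pi F,\mathcal G_{\theta^0})$, which proves the bound on $b_N$.

Since $E\psi e^*=0$, we have $|\widehat\lambda-\lambda_N|=O_p(N^{1/2-\nu}n^{-1/2})$. The sample envelope formula gives

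$$\nabla S(\theta^0)=-2n\mathbb P_ne^*F^*+O_p(n|\widehat\lambda-\lambda_N|)=-2nb_N+o_p(\sqrt n).$$

We showed in Lemma A.2 that $\|(I-P_{\theta^0})F_N-\Phi\|_F=o_p(\sqrt n)$. By (C3), it follows that $\ell_n=\sum_i\varepsilon_i\Phi(W_i)+o_p(\sqrt n)$.

Now put $\delta_n=|b_N|+a_n/n$. Sum the bounds of Lemma A.6 over the $O(\log n)$ dyadic shells outside the radius $M\delta_n$. This gives

$$E_W\sup_{|\Delta|\ge M\delta_n}\frac{|\mathrm{Rem}(\theta)|+|R(\theta)-R(\theta^0)|}{n|\Delta|^2}\le\frac CM+o(1).$$

Also $|\nabla S(\theta^0)|+|\ell_n|=O_p(n\delta_n)$. The lower bound in Lemma A.2 and the inequality $L_n(\widehat\theta)\le L_n(\theta^0)$ imply that $\widehat\theta-\theta^0=O_p(\delta_n)$.

Let $\xi_n=\frac12N^{-3/2}\nabla R(\theta^0)$ in case (ii), and $\xi_n=0$ in case (i). The expansion (A.3) applies on $|\Delta|\le M\delta_n$; in case (i) this is because $\delta_n=O(N^{-2})$. In case (ii), (A.11) bounds the error in linearizing $R$ by $O_p(N^{5/2}\delta_n^2)=o_p(n\delta_n^2)$. Thus, uniformly on this ball,

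$$L_n(\theta)-L_n(\theta^0)=n\Delta^{\mathrm T}A\Delta-2\Delta^{\mathrm T}\Big\{nb_N+\sum_i\varepsilon_i\Phi(W_i)+N^{3/2}\xi_n\Big\}+o_p(n\delta_n^2).$$

Since $E_W|\xi_n|^2\le C$, the minimizer of the quadratic is $O_p(\delta_n)$. Comparing it with $\widehat\theta-\theta^0$ proves both expansions.

For the joint limit in case (ii), apply Lemma A.4 with fixed $J$ to $n^{-1/2}\sum_i\varepsilon_i\Phi(W_i)$ and finitely many values of $G_n$. The linear and quadratic forms are conditionally uncorrelated. Moreover $\sum_i\iota_i^3=o_p(1)$, because $\Phi\in L_2$. By Lemma A.3(ii), they converge jointly to a normal vector and the corresponding values of an independent copy of $G$. Finally, (A.11) gives

$$E_W|G_n(h)-G_n(0)-2h^{\mathrm T}\xi_n|\le C|h|^2 .$$

So $\xi_n$ is approximated by difference quotients of $G_n/2$, uniformly in $n$. By Lemma A.3(iii), their limiting covariance tends to $\Gamma$ as $h\to0$. ∎

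*Proof of Corollary 1.* Theorem 1 gives $|\widehat\theta-\theta^0|=o_p(\rho_n)$, and Step 1 gives $\sup|R|=o_p(n\rho_n^2)$. By (A.3) and (A.8), $\widehat a(v)\to v^{\mathrm T}Av$ and $\widehat\sigma^2\to\sigma^2$ in probability. The result follows from Theorem 1(ii), since $\Sigma=\sigma^2A^{-1}$. ∎

*Proof of Corollary 2.* Sufficiency follows from Theorem 3(ii). For necessity we pass to subsequences. If $N^5/n^2$ tends to a positive or infinite limit, Theorems 1 and 2 give a nonzero limit law on a scale larger than $n^{-1/2}$. Root-$n$ consistency then fails.

Suppose that $N^5/n^2\to0$, and put $\delta_n=|b_N|+n^{-1/2}+N^{3/2}/n$. Along a further subsequence, $(\widehat\theta-\theta^0)/\delta_n$ has a possibly degenerate normal limit. Its mean and covariance are not both zero, because $\Sigma$ and $\Sigma_1$ are positive definite. Hence root-$n$ consistency requires $\sqrt n\,\delta_n=O(1)$, which proves (i).

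If $\sqrt n\,b_N\to b$ and $N^3/n\to c'\ge0$ along a subsequence, then $\sqrt n(\widehat\theta-\theta^0)$ converges to $\mathcal N_k(A^{-1}b,\Sigma+c'\Sigma_1)$. This proves (ii). ∎
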